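# Learning Only the Step Sizes: When Gradient Descent on a Fixed Convex Function Is a Universal Approximator

Claude

*Autonomous unpublished manuscript*

**Abstract**—A first-order algorithm becomes a deep network when its iterations are read as layers, and such networks are known to be universal once every gradient is replaced by a learnable module. We show that the modules need not be learned. We fix one objective $f$ on $\mathbb R^d$, $d\ge2$, view the last iterate of gradient descent as a function of the initial point, and choose only the step sizes. Suppose that $f$ is real analytic and $\mu$-strongly convex, and that its Hessian at the minimizer has distinct eigenvalues. Allow positive steps up to any fixed bound greater than $2/\mu$. We prove that these maps are dense in $L^p(\nu)$, $p<\infty$, for every compactly supported probability measure $\nu$ with no atom at the minimizer, if and only if $f$ is not even about the minimizer and $\nabla f$ has no nontrivial invariant subspace through it. For a given $\nu$ and $p$, one infinite schedule then serves all targets, so only the stopping time has to be chosen. We also treat almost every objective formed from a positive definite quadratic and squared ReLU terms. With uncapped positive steps and a fixed affine embedding of the input, gradient descent reproduces exactly every ReLU network of width less than $d$, using a constant number of steps per layer. For $d\ge2n+11$, this gives the optimal uniform error $N^{-2/n}$ for Lipschitz functions of $n$ variables with $N$ steps.

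**Index Terms**—Universal approximation, gradient descent, step-size schedule, unrolling, width-bounded network.

## 1 Introduction

Universality is a basic requirement on a network architecture, and optimization algorithms are a productive source of architectures. Wu, Xiao, Fang and Lin [1] connect the two. They replace each gradient in a first-order algorithm by a learnable module and obtain a family of width-bounded networks, called OptDNNs, in which gradient descent (GD) corresponds to ResNet. Their proof of $L^p$-universality treats these networks as discretizations of neural ordinary differential equations (NODEs) [2].

An OptDNN has two ingredients: the modules and the scalar coefficients of the algorithm. In this guarantee, all the expressive power comes from the modules. One reason given in [1] for discarding the objective is that unrolling a specific problem limits the resulting networks. The continuous-time picture points the same way. If the module is frozen to $\nabla f$, the NODE $\dot z=-\beta(t)\nabla f(z)$ produces only a one-parameter family of maps, whatever $\beta$ is. This leaves the following question:

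*Can the algorithm itself, run on one fixed objective, be a universal approximator, and for which objectives?*

The question tests whether keeping an explicit objective really costs expressive power. It also tests how far a discrete network can exceed its NODE, an issue raised in [1, Appendix B.7.2].

We answer it for plain GD. The network has width $d$, no auxiliary state, one module shared by all layers, and one positive trainable scalar per layer. Our contributions are as follows.

1. For analytic strongly convex objectives with a simple Hessian spectrum at the minimizer, we characterize when GD is universal (Theorem 1). There are exactly two obstructions, and each defeats every first-order method with scalar coefficients. Almost every regularized sigmoid, tanh or softplus module with at least $d$ neurons avoids both.
2. For the same objectives, when neither obstruction is present, one schedule approximates every target in a given $L^p$ space by early stopping. Averages of finitely many runs uniformly approximate every continuous map that fixes the minimizer. The characterization extends to momentum methods. For Nesterov's method, it holds under any positive cap on the steps if zero steps are allowed (Corollary 1).
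3. For almost every quadratic objective with squared ReLU terms, GD with uncapped steps exactly simulates every ReLU network of width less than $d$, with constant overhead (Theorem 2). When $d$ is large enough, it attains the optimal approximation rate (Corollary 2).

Section 2 reviews related work and Section 3 defines the networks. Section 4 treats analytic objectives, Section 5 treats ReLU objectives, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Works

### 2.1 Unrolling and Step-Size Schedules

Unrolled networks [3] and optimization-inspired architectures [1], [4] learn the matrices inside the iteration. Step-size schedules are usually studied as a way to speed up convergence, from Chebyshev steps [5] to their stable reorderings [6]. On a quadratic, a schedule only selects a polynomial in the Hessian. We show that a generic nonlinearity turns this finite-dimensional family into a universal one. Other universality results for gradient-based learning [7], [8] design the model, and hence the objective, for the purpose. Our objective is given in advance.

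### 2.2 Universality with Few Trainable Parameters

The closest results come from control theory and are listed in Table 1. They switch between several fixed vector fields or maps. In continuous time at least two fields are needed, since multiples of one field commute. Our results use a single field and a control of a single sign.

Related settings include tuning only normalization layers [12], interpolation by residual self-attention [13], and interpolation by one autonomous field that is fitted to the data [14].

**TABLE 1.** Universality with fixed ingredients.

| Reference | Fixed ingredients | Chosen in each layer | Guarantee |
|---|---|---|---|
| [1], [2] | Activation | All weights | $L^p$ approximation |
| Cuchiero et al. [9] | Five vector fields | Five signed scalars | Finite interpolation |
| Agrachev and Sarychev [10] | Two or more generic fields | One signed scalar per field | Steering of finite ensembles |
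| Cai [11] | $O(d^2)$ designed maps | One of the maps | $L^p$; uniform for orientation-preserving diffeomorphisms |
| Theorem 1 | One analytic gradient field | One positive scalar | $L^p$, with a necessary and sufficient condition |
| Theorem 2 | One ReLU gradient field | One positive scalar | Exact simulation with constant overhead |

We borrow several tools. We use Koenigs linearization [15], and the idea that a few shears generate many more through conjugation and limits [16], [17]. The encoding of cells by scalars follows [18]. The use of several grids with little overlap between their boundaries goes back to [19].

## 3 Networks with a Frozen Objective

### 3.1 Preliminaries

Throughout, $d\ge2$ and $T=\nabla f$. We place the origin at the minimizer of $f$ and choose orthonormal coordinates in which
$$A:=\nabla^2f(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$
GD commutes with this change of coordinates. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\sigma_R$ for the ReLU. We set $Q_\rho=[-\rho,\rho]^d$ and $E_S=\operatorname{span}\{e_j:j\in S\}$.

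**Assumption 1.** *The function $f$ is real analytic and $\mu$-strongly convex on $\mathbb R^d$, and $\lambda_1,\dots,\lambda_d$ are distinct.*

**Definition 1.** *The function $f$ is* even *if $f(-z)=f(z)$ for all $z$. It is* reducible *if $T(E)\subset E$ for some linear subspace $E\ne\{0\},\mathbb R^d$.*

Such a subspace is invariant under $A$. Under Assumption 1 it is therefore one of the $E_S$.

**Assumption 2.** *For some $q\ge1$,*
$$T(z)=Az+\sum_{l=1}^q\theta_l\,w_l\,\sigma_R(w_l^Tz-1).$$
*The $\lambda_i$ are positive and distinct, and all $\theta_l$ and all entries of the $w_l$ are nonzero. For each $j$, the $j$-th entries of $w_1,\dots,w_q$ are distinct.*

### 3.2 The Networks

Let $G_\eta(z)=z-\eta T(z)$. A *GD network* of depth $N$ is a map
$$\mathsf G=G_{\eta_N}\circ\cdots\circ G_{\eta_1},\qquad \eta_k>0.\tag{1}$$
Given a cap $\bar\eta$, let $\mathcal G$ be the set of GD networks of all depths whose steps lie in $(0,\bar\eta]$. Every such network fixes the origin.

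We also consider explicit first-order methods with fixed coefficients $h_{kj}$ and trainable steps $\eta_j$:
$$z_k=z_0-\sum_{j<k}h_{kj}\,\eta_j\,T(z_j).\tag{2}$$

### 3.3 Examples

Quadratic and coordinatewise separable objectives are reducible. Typical network modules are not.

**Proposition 1.**

1. *Let $\sigma$ be real analytic and non-affine, with $\sigma'>0$, and let $q\ge d$ and $\mu>0$. For almost every $(W,b)\in\mathbb R^{q\times d}\times\mathbb R^q$, the objective with gradient $\mu z+W^T\sigma(Wz+b)$ satisfies Assumption 1 and is neither reducible nor even.*
2. *Let $q\ge1$. For almost every $(H,W,b)$ with $H\succ0$, the objective $\frac12z^THz+\frac12\|\sigma_R(Wz+b)\|^2$ satisfies Assumption 2.*

Both statements refer to the coordinates of Section 3.1. The first covers sigmoid, tanh and softplus. With the sigmoid, the objective is a ridge-regularized logistic loss with offsets.

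## 4 The Universality of Gradient Descent

### 4.1 Main Results

Call $\nu$ *admissible* if it is a compactly supported Borel probability measure with $\nu(\{0\})=0$. Examples are Lebesgue measure on any unit cube and the empirical measure of any finite set that avoids the minimizer.

**Theorem 1.** *Let Assumption 1 hold and let $\bar\eta>2/\mu$. The following are equivalent.*

- **(a)** *The function $f$ is neither reducible nor even.*
- **(b)** *For every admissible $\nu$ and $1\le p<\infty$, the set $\mathcal G$ is dense in $L^p(\nu;\mathbb R^d)$.*
- **(c)** *For every admissible $\nu$ and $1\le p<\infty$, there is one sequence $\eta_1,\eta_2,\dots$ in $(0,\bar\eta]$ whose truncations (1), $N=1,2,\dots$, are dense in $L^p(\nu;\mathbb R^d)$.*
- **(d)** *For every compact $K\ni0$, averages of finitely many members of $\mathcal G$ are uniformly dense in $\{g\in C(K,\mathbb R^d):g(0)=0\}$.*

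*If (a) fails, there is an admissible measure on two points for which the maps (2) are not dense, even when all their coefficients are free.*

For Lebesgue measure, (b) is the conclusion of [1, Theorem 1], obtained with no trainable weights and no output layer.

**Remark 1.** The constant $2$ cannot be lowered. If $T$ is $\Lambda$-Lipschitz and $\bar\eta\le2/\Lambda$, then every layer is nonexpansive and (b) fails. Proposition 1, with the sigmoid and small $W$, gives objectives that satisfy (a) and have $\Lambda/\mu$ arbitrarily close to $1$.

**Corollary 1.** *Let Assumption 1 hold. In (2), suppose that the finite limit $h_j=\lim_{k\to\infty}h_{kj}$ exists for each $j$. Allow $\eta_j\in[0,\eta_{\max}]$, where $\eta_{\max}\limsup_jh_j>2/\mu$. Then the maps $z_0\mapsto z_k$ are dense in $L^p(\nu;\mathbb R^d)$ for all admissible $\nu$ and $1\le p<\infty$ if and only if (a) holds.*

The heavy ball method with momentum $\alpha\in[0,1)$ has $h_j=1/(1-\alpha)$. Nesterov's method with momentum $k/(k+3)$ has, for $j\ge1$,
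$$h_j=\sum_{k\ge j}\frac{j(j+1)(j+2)}{k(k+1)(k+2)}=\frac{j+2}{2}.$$
For Nesterov's method, any $\eta_{\max}>0$ therefore suffices.

### 4.2 From Step Sizes to Shears

In the rest of this section, Assumption 1 holds and $\bar\eta>2/\mu$. Near the minimizer, the step sizes control the coordinates independently.

**Lemma 1.** *Every diagonal matrix equals $D\mathsf G(0)$ for some $\mathsf G\in\mathcal G$.*

We exploit this by working at a very small scale.

**Definition 2.** *A continuous map $F$ is* realizable *on a compact set $K$ if there are $\mathsf G_n\in\mathcal G$, injective on $4^{-n}K$ for all large $n$, such that $4^n\mathsf G_n(4^{-n}y)\to F(y)$ uniformly on $K$. The set of maps $\mathbb R^d\to\mathbb R^d$ that are realizable on every compact set is denoted by $\mathcal Z$.*

Choose $\mathsf G_-,\mathsf G_+\in\mathcal G$ with derivatives $I/4$ and $4I$ at the origin. By Lemma 3 in Appendix A, the limits
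$$\Phi=\lim_n4^n\mathsf G_-^n,\qquad \Psi=\lim_n\mathsf G_+^n(4^{-n}\,\cdot)\tag{3}$$
exist on a ball $U$ about the origin. They are analytic and injective, with derivative $I$ at the origin.

The map $\Psi$ leaves the small scale and $\Phi$ returns to it. Taking one step in between gives
$$\Theta_\eta=\Phi\circ G_\eta\circ\Psi,\qquad 0\le\eta\le\eta_0:=\frac1{2\max_i\lambda_i}.$$

**Lemma 2.** *The maps $\Theta_\eta$ are analytic and realizable on a common ball $U_0$ about the origin, and $D\Theta_\eta(0)=I-\eta A$. Moreover:*

1. *If $\Theta_\eta(E_S\cap U_0)\subset E_S$ for all $\eta$, then $T(E_S)\subset E_S$.*
2. *If all the $\Theta_\eta$ are odd, then $f$ is even.*

This is where discretization matters. The points $G_\eta(z)$ lie on a straight line, so a curved invariant manifold or a nonlinear symmetry of the gradient flow cannot be shared by all step sizes.

Rescaling the coordinates at different rates now isolates the leading nonlinear terms of $\Theta_\eta$. These terms generate a large family of maps.

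**Proposition 2.** *If $f$ is not reducible, then $\mathcal Z$ contains every linear map. It also contains every shear $y\mapsto y+\phi(y_j)e_i$ with $i\ne j$ and $\phi$ continuous and odd.*

### 4.3 From Shears to Universality

Odd shears can collapse the cells of a symmetric grid to distinct points. A single non-odd $\Theta_\eta$ then removes the symmetry between opposite cells, and further shears assign arbitrary values. This gives the following statement, from which Theorem 1 follows.

**Proposition 3.** *Let $f$ be neither reducible nor even, and let $K$ be a closed ball about the origin. Let $g\in C(K,\mathbb R^d)$ satisfy $g(0)=0$. For every $1\le p<\infty$ and $\varepsilon>0$, there are $r\ge1$ and $\mathsf G_1,\dots,\mathsf G_r\in\mathcal G$, each injective on $K$, such that*
$$\sup_{x\in K}\ \frac1r\sum_{l=1}^r\|\mathsf G_l(x)-g(x)\|^p<\varepsilon^p.\tag{4}$$

## 5 Exact Simulation and Approximation Rate

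For ReLU objectives, the limits above can be replaced by exact constructions of bounded length. In this section the steps are positive but not capped.

**Theorem 2.** *Let Assumption 2 hold. There are $u\in\mathbb R^d$ and $\delta,C>0$, depending only on $f$, with the following property. Let $\mathcal N:[0,1]^n\to\mathbb R^m$ be a feedforward ReLU network with $L$ hidden layers and arbitrary real weights. Suppose that $n$, $m$ and all hidden widths are at most $d-1$. Then some GD network $\mathsf G$ of depth at most $C(L+1)$ satisfies*
$$\mathsf G\big(u+\delta(x,0)\big)=(\mathcal N(x),0)\qquad\text{for all }x\in[0,1]^n.$$

A quadratic plus one squared ReLU term is enough. For $g\in C([0,1]^n)$ with modulus of continuity $\omega_g$, define
$$\mathcal E_N(g)=\inf_{\mathsf G}\ \sup_{x\in[0,1]^n}\big|e_1^T\mathsf G(u+\delta(x,0))-g(x)\big|,$$
where the infimum is over GD networks of depth at most $N$.

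**Corollary 2.** *Let Assumption 2 hold with $d\ge2n+11$. There are $c,C,N_0>0$, depending only on $f$ and $n$, such that the following hold for all $N\ge N_0$.*

1. *Every continuous $g$ satisfies $\mathcal E_N(g)\le C\omega_g(N^{-2/n})$.*
2. *Some $1$-Lipschitz $g$ satisfies $\mathcal E_N(g)\ge cN^{-2/n}$.*

Thus $N$ step sizes achieve the rate that is optimal for ReLU networks with $N$ free weights [20]. For scalar Lipschitz targets, the depth is $O(\varepsilon^{-n/2})$ in the uniform norm. The bound of [1, Proposition 3] is $O(\varepsilon^{-n})$ in $L^p$ with all weights trained, but at the smaller width $n$.

## 6 Conclusion and Future Work

For the objectives studied here, the universality of optimization-inspired networks does not require learnable modules. Step sizes alone suffice, although the corresponding NODE has only one degree of freedom. Under Assumption 1, the only obstructions are an invariant subspace and a point symmetry.

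These results concern representation. The schedules are finely tuned, and we make no claim that training finds them or that they tolerate rounding errors. Theorem 1 gives no bound on the depth. It remains open to obtain rates for analytic objectives and to characterize universality when the Hessian has repeated eigenvalues.

## References

[1] Z. Wu, M. Xiao, C. Fang, and Z. Lin, "Designing universally-approximating deep neural networks: A first-order optimization approach," *IEEE TPAMI*, 2024.

[2] Q. Li, T. Lin, and Z. Shen, "Deep learning via dynamical systems: An approximation perspective," *J. Eur. Math. Soc.*, 2023.

[3] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," *ICML*, 2010.

[4] H. Li, Y. Yang, D. Chen, and Z. Lin, "Optimization algorithm inspired deep neural network structure design," *ACML*, 2018.

[5] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, 1953.

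[6] N. Agarwal, S. Goel, and C. Zhang, "Acceleration via fractal learning rate schedules," *ICML*, 2021.

[7] C. Finn and S. Levine, "Meta-learning and universality: Deep representations and gradient descent can approximate any learning algorithm," *ICLR*, 2018.

[8] G. Welper, "Universality of gradient descent neural network training," arXiv:2007.13664.

[9] C. Cuchiero, M. Larsson, and J. Teichmann, "Deep neural networks, generic universal interpolation, and controlled ODEs," *SIAM J. Math. Data Sci.*, 2020.

[10] A. Agrachev and A. Sarychev, "Control in the spaces of ensembles of points," *SIAM J. Control Optim.*, 2020.

[11] Y. Cai, "Vocabulary for universal approximation: A linguistic perspective of mapping compositions," *ICML*, 2024.

[12] A. Giannou, S. Rajput, and D. Papailiopoulos, "The expressive power of tuning only the normalization layers," *COLT*, 2023.

[13] S. Marcotte and J. Bruna, "Universal interpolation for deep residual self-attention networks," arXiv:2610.01981.

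[14] Q. Liu, Q. Lü, and E. Zuazua, "Autonomous flows: Exact finite interpolation and uniform approximation obstructions," arXiv:2609.14002.

[15] G. Koenigs, "Recherches sur les intégrales de certaines équations fonctionnelles," *Ann. Sci. Éc. Norm. Supér.*, 1884.

[16] E. Andersén and L. Lempert, "On the group of holomorphic automorphisms of $\mathbb C^n$," *Invent. Math.*, 1992.

[17] I. Arzhantsev, K. Kuyumzhiyan, and M. Zaidenberg, "Infinite transitivity, finite generation, and Demazure roots," *Adv. Math.*, 2019.

[18] S. Park, C. Yun, J. Lee, and J. Shin, "Minimum width for universal approximation," *ICLR*, 2021.

[19] P. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.*, 1965.

[20] D. Yarotsky, "Optimal approximation of continuous functions by very deep ReLU networks," *COLT*, 2018.

[21] P. Goldberg and M. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 1995.

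[22] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

## Appendix A: Background

### A.1 Linearization

The following is a form of Koenigs' theorem [15].

**Lemma 3.** *Let $F_-$ and $F_+$ be real analytic near $0$ and fix $0$, with derivatives $I/4$ and $4I$ there. On some closed ball about $0$, the maps $4^nF_-^n$ and $F_+^n(4^{-n}\,\cdot)$ are injective and converge uniformly. Both limits are analytic and injective, fix $0$, and have derivative $I$ at $0$.*

*Proof.* Extend $F_-$ to a complex ball on which $\|F_-(z)\|\le\|z\|/3$ and $\|F_-(z)-z/4\|\le c\|z\|^2$. The maps $\Phi_n=4^nF_-^n$ satisfy
$$\|\Phi_{n+1}(z)-\Phi_n(z)\|\le4c(4/9)^n\|z\|^2.$$
So they converge uniformly to a holomorphic map, and $\|\Phi_n(z)-z\|\le8c\|z\|^2$.

By Cauchy's estimates, $\|D\Phi_n-I\|\le1/2$ for all $n$ on a smaller ball. There the $\Phi_n$ and their limit are injective. Their inverses are $2$-Lipschitz on a common ball and converge uniformly on it.

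Apply the same argument to the local inverse of $F_+$. The inverse of $4^nF_+^{-n}$ is $F_+^n(4^{-n}\,\cdot)$. ∎

### A.2 Cited Results

**(F1)** [22]. A subset of $\mathbb R^k$ defined by a first-order formula in polynomial inequalities is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, so it is nowhere dense and null.

**(F2)** [20, Theorem 2(b)]. Fully connected ReLU networks of width $2n+10$ and depth $L$ approximate every $g\in C([0,1]^n)$ uniformly with error at most $a\,\omega_g(a'L^{-2/n})$. The constants $a,a'$ depend only on $n$.

**(F3)** [21]. Suppose that membership in a class of sets with $k$ real parameters is decided by at most $t$ arithmetic operations and comparisons. Then the class has VC dimension $O(kt)$.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

In both parts, let $z^*$ be the minimizer in the original coordinates and put $t=Wz^*+b$.

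*Part 1.* Optimality gives $b=t+\mu^{-1}WW^T\sigma(t)$. Put $\Omega=\operatorname{diag}(\sigma'(t))^{1/2}W$, with rows $\omega_l^T$. The map $(\Omega,t)\mapsto(W,b)$ is smooth and onto, so it suffices to prove the claim for almost every $(\Omega,t)$.

The Hessian at $z^*$ is $\mu I+\Omega^T\Omega$. The vector $\omega_1$ is cyclic for it if and only if $\omega_1$ is cyclic for $\sum_{l\ge2}\omega_l\omega_l^T$. Cyclicity is the nonvanishing of a polynomial in $\Omega$. It holds when $\omega_1=(1,\dots,1)$ and this sum equals $\operatorname{diag}(0,1,\dots,d-1)$, so it holds for almost every $\Omega$.

For such $\Omega$, the eigenvalues are distinct and all coordinates of $\omega_1$ in the eigenbasis are nonzero. In that basis,
$$\partial_i\partial_j^2f(z^*)=\sum_l\chi(t_l)\,\omega_{li}\,\omega_{lj}^2,\qquad \chi=\frac{\sigma''}{(\sigma')^{3/2}}=-2\big((\sigma')^{-1/2}\big)'.$$
If $\chi$ were constant, $(\sigma')^{-1/2}$ would be affine and positive on $\mathbb R$, and $\sigma$ would be affine. So each sum is a nonconstant analytic function of $t$, and all of them are nonzero for almost every $t$.

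A nonzero third derivative excludes evenness. Taking $j\in S$ and $i\notin S$ excludes $T(E_S)\subset E_S$.

*Part 2.* Here $b=t+WH^{-1}W^T\sigma_R(t)$. This is a locally Lipschitz and onto reparametrization, so it suffices to consider almost every $(H,W,t)$. Let $\omega_l^T$ now denote the rows of $W$, and assume that all $t_l\ne0$.

The Hessian at $z^*$ is $A=H+\sum_{t_l>0}\omega_l\omega_l^T$. For almost every $(H,W)$, it has distinct eigenvalues and every $\omega_l$ has nonzero coordinates in its eigenbasis. Indeed, for fixed $W$ and fixed signs of $t$, the matrix $A$ is a translate of $H$.

Apply $\sigma_R(s)=s+\sigma_R(-s)$ to the terms with $t_l>0$. This gives the form in Assumption 2 with $w_l=-\omega_l/t_l$ and $\theta_l=-t_l|t_l|$. The required entries are distinct for almost every $t$. ∎

### B.2 Proof of Lemma 1

The derivative of (1) at $0$ is $\prod_k(I-\eta_kA)$. Consider the map
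$$(\eta_1,\dots,\eta_d)\mapsto\Big(\prod_{k=1}^d(1-\eta_k\lambda_i)\Big)_{i=1}^d.$$
It vanishes at $\eta_k=1/\lambda_k$. Its Jacobian there is diagonal, with nonzero entries $-\lambda_i\prod_{k\ne i}(1-\lambda_i/\lambda_k)$. By the inverse function theorem, $d$ steps close to the values $1/\lambda_k<\bar\eta$ produce any sufficiently small diagonal matrix.

Given a diagonal $D$, the matrix $(I-\bar\eta A)^{-n}D$ is sufficiently small for large $n$, because $|1-\bar\eta\lambda_i|\ge\bar\eta\mu-1>1$. Produce it and append $n$ steps of size $\bar\eta$. ∎

### B.3 Proof of Lemma 2

Shrink $U$ so that all $G_\eta$, $0\le\eta\le\eta_0$, are injective on it. Choose $U_0\subset U$ so that $\Psi(U_0)$ and all $G_\eta\Psi(U_0)$ lie well inside $U$. By (3) and Lemma 3, the networks $\mathsf G_-^nG_\eta\mathsf G_+^n$ realize $\Theta_\eta$ on $U_0$. The formula for the derivative follows from the chain rule.

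Both remaining claims rest on the following fact.

*Let $X$ and $h$ be analytic near $0$, with $X(0)=h(0)=0$ and $DX(0)$ invertible. If $h(a-\eta X(a))$ is affine in $\eta\in[0,\eta_0]$ for all small $a$, then $h$ is linear.*

To see this, differentiate $m\ge2$ times at $\eta=0$ to get $D^mh(a)[X(a),\dots,X(a)]=0$. Put $a=sv$, divide by $s^m$, and let $s\to0$. Then $D^mh(0)$ vanishes on $(DX(0)v,\dots,DX(0)v)$ for every $v$. So all Taylor terms of $h$ of degree at least $2$ vanish.

*Claim 1.* Near $0$, the manifold $M=\Phi^{-1}(E_S)$ is the graph of an analytic map $h:E_S\to E_S^\perp$ with $h(0)=0$ and $Dh(0)=0$. The hypothesis at $\eta=0$ gives $\Psi(E_S)\subset M$ near $0$. The two manifolds have equal dimension, so they coincide near $0$. The hypothesis then gives $G_\eta(M)\subset M$ near $0$.

Let $X(a)$ and $Y(a)$ be the components of $T(a+h(a))$ in $E_S$ and $E_S^\perp$. Invariance reads
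$$h(a-\eta X(a))=h(a)-\eta Y(a).$$
Since $DX(0)=A|_{E_S}$ is invertible, $h$ is linear, and hence $h=0$. Thus $Y=0$ near $0$. Analyticity gives $T(E_S)\subset E_S$.

*Claim 2.* Put $\iota(z)=\Psi(-\Psi^{-1}(z))$. Oddness of $\Theta_\eta$ means $\Phi G_\eta\iota=-\Phi G_\eta$ near $0$. At $\eta=0$ this gives $\Phi\iota=-\Phi$. Hence $\Phi G_\eta\iota=\Phi\iota G_\eta$, and so
$$\iota(z-\eta T(z))=\iota(z)-\eta T(\iota(z)).$$
It follows that $\iota$ is linear. Since $D\iota(0)=-I$, we get $\iota(z)=-z$ and $T(-z)=-T(z)$ near $0$. By analyticity, $f$ is even. ∎

### B.4 Proof of Proposition 2

We use three consequences of Definition 2.

- If $F$ is realizable on $K$, $F'$ is realizable on $K'$, and $F(K)\subset\operatorname{int}K'$, then $F'\circ F$ is realizable on $K$.
- A uniform limit of maps realizable on $K$ is realizable on $K$, by a diagonal argument.
- Every diagonal matrix lies in $\mathcal Z$. For an invertible one, use the constant sequence given by Lemma 1. Singular ones are limits of invertible ones.

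For a continuous $\phi$ that does not depend on $y_i$, write $[i;\phi]$ for the shear $y\mapsto y+\phi(y)e_i$. Let
$$V_i=\{\phi:[i;\phi]\in\mathcal Z\}.$$
Composition and diagonal conjugation show that $V_i$ is a linear space. It is closed under locally uniform limits.

Suppose that $F,F^{-1}\in\mathcal Z$, that $F$ leaves $y_i$ unchanged, and that its other components do not involve $y_i$. Then
$$F^{-1}\circ[i;\phi]\circ F=[i;\phi\circ F],\tag{5}$$
so $\phi\in V_i$ implies $\phi\circ F\in V_i$. In particular, we may rescale variables in a member of $V_i$. In the limit we may set them to zero.

**Step 1: Extracting a shear.** *For every nonempty proper $S\subset\{1,\dots,d\}$, there is $i\notin S$ such that $V_i$ contains a nonzero homogeneous polynomial in $(y_j)_{j\in S}$ of degree at least $2$.*

By Lemma 2, some $\Theta_\eta$ does not preserve $E_S$. Put $\Theta=(I-\eta A)^{-1}\Theta_\eta$, so that $D\Theta(0)=I$. Consider the monomials that involve only variables in $S$ and occur in a component of $\Theta$ outside $S$. Let $m\ge2$ be their least degree. Let $i\notin S$ be a component where this degree occurs, and let $P$ be the sum of these degree-$m$ terms in that component.

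Give weight $1$ to the variables in $S$, weight $m$ to $y_i$, and weight $m-\frac12$ to the others. Let $\Delta_\epsilon$ be the diagonal matrix that multiplies each variable by $\epsilon$ raised to its weight.

Every nonlinear monomial has weight at least $2$. One that involves a variable outside $S$ has weight at least $m+\frac12$. So, apart from $P$ in component $i$, each nonlinear monomial of $\Theta$ has a larger weight than its component. Hence
$$\Delta_\epsilon^{-1}\Theta\Delta_\epsilon\to[i;P]\qquad(\epsilon\to0)$$
locally uniformly. On any fixed compact set, the left side is realizable for small $\epsilon$. Thus $P\in V_i$.

**Step 2: A directed graph.** For $i\ne j$, write $j\to i$ if $y_j^m\in V_i$ for some $m\ge2$.

Let $i,j,k$ be distinct, with $y_j^m\in V_i$ and $y_k^{m'}\in V_j$. By (5), $(y_j+y_k^{m'})^m\in V_i$. Setting $y_j=0$ gives $k\to i$. So whenever a directed path joins two distinct vertices, an edge joins them too.

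**Step 3: Two-cycles give all odd shears.** *If $j\to i$ and $i\to j$, then $\phi(y_j)\in V_i$ for every continuous odd $\phi$.*

Write $(x,y)=(y_i,y_j)$, with $y^a\in V_i$ and $x^b\in V_j$. Let $\phi(y)\in V_i$ be a polynomial. Apply in turn $[i;t\phi(y)]$, $[j;-t^{-b-1}x^b]$ and $[i;-t\phi(y)]$. As $t\to\infty$, the result is
$$y'=y-\frac{\phi(y)^b}{t}+O(t^{-2}),\qquad x'=x+t\big(\phi(y)-\phi(y')\big)=x+\phi'(y)\phi(y)^b+O(t^{-1}),$$
locally uniformly. Hence $(\phi^{b+1})'\in V_i$.

Suppose $y^n\in V_i$ and take $\phi=y^a+sy^n$. Since $V_i$ is a linear space, the coefficient of $s$ in $(\phi^{b+1})'$ lies in $V_i$. This gives $y^{n+c}\in V_i$ with $c=ab-1$. Thus $y^{a+kc}\in V_i$ for all $k\ge0$.

One of $a$ and $a+c$ is odd; call it $a_0$. Then $V_i$ contains $y^{a_0}R(y^{2c})$ for every polynomial $R$. If $\phi$ is continuous, odd and zero near $0$, then $\phi(y)/y^{a_0}$ is a continuous function of $y^{2c}$. By the Weierstrass theorem, $\phi\in V_i$. Such functions are dense among the continuous odd functions.

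**Step 4: The graph is complete.** Let $S$ be a strongly connected component with no outgoing edge. Suppose that $S$ is proper, and take $i\notin S$ and $P\in V_i$ from Step 1.

If $|S|=1$, then $P$ is a pure power and gives an outgoing edge. If $|S|\ge2$, Steps 2 and 3 provide all linear shears within $S$. Together with the diagonal matrices, they generate all invertible linear changes of the variables in $S$. Fix $j\in S$ and choose such a change $F$ with $P(Fe_j)\ne0$. By (5), $P\circ F\in V_i$. Setting the other variables to zero gives $j\to i$.

Both cases are contradictions, so $S=\{1,\dots,d\}$. Steps 2 and 3 now give all odd shears. Linear shears and diagonal matrices generate all linear maps. ∎

### B.5 Proof of Proposition 3

For a linear functional $\ell$ and a continuous odd $\psi$, Proposition 2 gives
$$\big(y\mapsto\psi(\ell(y))\,e_1\big)\in\mathcal Z.\tag{6}$$
Indeed, apply $y\mapsto\ell(y)e_2$, then $[1;\psi(y_2)]$, and then project onto the first axis.

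**Step 1: Approximation at the small scale.** *Let $\gamma:Q_R\to Q_\rho$ be continuous with $\gamma(0)=0$, and let $\delta>0$ and $r\ge1$. There are maps $F_1,\dots,F_r:Q_R\to Q_\rho$, realizable on $Q_R$, with the following property. For each $y\in Q_R$, the bound $\|F_l(y)-\gamma(y)\|\le\delta$ fails for at most $d$ indices $l$.*

*The grids.* Choose $h>0$ so that $\gamma$ varies by at most $\delta/2$ on each box with sides at most $2h$. Let $N_l$ be the set of real $t$ such that
$$\Big||t|-h\Big(k+\frac l{r+1}\Big)\Big|<\frac h{3(r+1)}\quad\text{for some integer }k\ge0.$$
The sets $N_1,\dots,N_r$ are disjoint and do not contain $0$. The components of $[-R,R]\setminus N_l$ are closed intervals $I_{-M},\dots,I_M$ of length at most $2h$, with $I_{-k}=-I_k$. Call their $d$-fold products the cells of grid $l$.

Each point of $Q_R$ lies in a cell of all but at most $d$ grids. So it suffices to fix $l$ and approximate $\gamma$ on the cells of that grid.

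*Collapsing the cells.* Let $s$ be a continuous odd function equal to $k$ on $I_k$. Odd shears replace $y_1$ by
$$y_1+3R\sum_{j=2}^d(2M+1)^{j-2}s(y_j).$$
This function maps distinct cells onto disjoint closed intervals, and opposite cells onto opposite intervals. Follow it by (6), with $\psi$ taking distinct constant values on these intervals. We obtain $F'\in\mathcal Z$ that sends the central cell to $0$ and the other cells to distinct nonzero points $a_1,a_2,\dots$.

*Breaking the symmetry.* By Lemma 2, some $\Theta=\Theta_\eta$ is not odd. Let $L$ range over an open ball of matrices about $0$, so small that $LF'(Q_R)\subset\operatorname{int}U_0$. Consider the analytic functions
$$L\mapsto\Theta(La_k),\qquad L\mapsto\Theta(La_k)\pm\Theta(La_{k'})\quad(k\ne k').$$
Each has a nonzero linear term, except for the sums with $a_{k'}=-a_k$. Those sums are not identically zero because $\Theta$ is not odd.

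So for some $L$, the points $a_k'=\Theta(La_k)$ are nonzero, and no two are equal or opposite. Choose a linear functional $\ell$ for which the numbers $|\ell(a_k')|$ are nonzero and distinct.

*Assigning the values.* For each noncentral cell, choose $c_k\in Q_\rho$ within $\delta/2$ of a value of $\gamma$ on that cell. Arrange that the first coordinates $c_{k,1}$ have nonzero, distinct absolute values.

There are continuous odd functions $\psi_1,\dots,\psi_d$, bounded by $\rho$, such that $\psi_1(\ell(a_k'))=c_{k,1}$ and $\psi_i(c_{k,1})=c_{k,i}$ for $i\ge2$. Let $F''\in\mathcal Z$ be the map (6) with $\psi=\psi_1$, followed by the shears $[i;\psi_i(y_1)]$, $i\ge2$. It takes values in $Q_\rho$, fixes $0$, and sends $a_k'$ to $c_k$. Then $F_l=F''\circ\Theta\circ L\circ F'$ has the required properties.

**Step 2: Entering and leaving the small scale.** Let $\Lambda$ bound the Hessian on $K$, and take $0<\tau<1/\Lambda$. On $K$, the eigenvalues of $DG_\tau$ lie in $(0,1-\tau\mu]$. So $G_\tau$ is an injective contraction of $K$ into itself. For some $k$ we have $G_\tau^k(K)\subset U$, and
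$$\Pi=\Phi\circ G_\tau^k$$
is continuous and injective on $K$.

The map $-G_{\bar\eta}$ is the gradient of a $(\bar\eta\mu-1)$-strongly convex function. Hence $G_{\bar\eta}$ is a homeomorphism of $\mathbb R^d$ whose inverse is a strict contraction. Fix $\rho$ with $Q_{2\rho}\subset U$. For some $k'$, the map
$$\Xi=G_{\bar\eta}^{k'}\circ\Psi$$
satisfies $g(K)\subset\Xi(Q_\rho)$.

Choose $R$ with $\Pi(K)\subset\operatorname{int}Q_R$. By Tietze's theorem, $\Xi^{-1}\circ g\circ\Pi^{-1}$ extends from $\Pi(K)$ to a continuous map $\gamma:Q_R\to Q_\rho$. It fixes $0$.

Choose $\delta$ so that $\Xi$ varies by less than $\varepsilon/2$ over distances at most $\delta$ in $Q_\rho$. Choose $r$ with $d\,(\operatorname{diam}\Xi(Q_\rho))^p/r<\varepsilon^p/2$. With the maps $F_l$ of Step 1,
$$\sup_{x\in K}\frac1r\sum_l\|\Xi F_l\Pi(x)-g(x)\|^p<\varepsilon^p.$$

Let $\mathsf G_{l,n}$ realize $F_l$. By (3), the networks
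$$G_{\bar\eta}^{k'}\circ\mathsf G_+^n\circ\mathsf G_{l,n}\circ\mathsf G_-^n\circ G_\tau^k$$
converge uniformly on $K$ to $\Xi F_l\Pi$. For large $n$, each factor is injective on the set that it receives. This proves (4). ∎

### B.6 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Assume (a).

For (b), let $K$ be a closed ball about $0$ that contains the support of $\nu$. Continuous maps that vanish at $0$ are dense in $L^p(\nu;\mathbb R^d)$, because $\nu(\{0\})=0$. Integrating (4) shows that some $\mathsf G_l$ is within $\varepsilon$ of $g$. Note that this network is injective on $K$, and that $K$ may be taken as large as we wish.

For (c), list a countable dense subset of $L^p(\nu;\mathbb R^d)$ as $g_1,g_2,\dots$, with each member repeated infinitely often. Suppose that the schedule built so far gives a map $\mathsf G$ that is injective on $K$; initially it is the identity. Since $\mathsf G(0)=0$, the image of $\nu$ under $\mathsf G$ is admissible.

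Apply the previous paragraph to this image measure, the target $g_t\circ\mathsf G^{-1}$, and a ball containing $\mathsf G(K)$. This extends the schedule to a map that is injective on $K$ and within $1/t$ of $g_t$. Repeat for $t=1,2,\dots$.

For (d), extend $g$ continuously to a ball and use (4) with $p=1$.

Now suppose that (a) fails. If $T(E)\subset E$, every map (2) sends $E$ into $E$; choose $a\in E\setminus\{0\}$. If $f$ is even, every map (2) is odd; choose any $a\ne0$. In either case, these maps and their averages cannot approximate arbitrary values on $\{a,-a\}$. So (b), (c) and (d) all fail, and the last assertion holds. ∎

*Proof of Corollary 1.* Necessity is part of Theorem 1. For sufficiency, choose $\bar\eta$ with $2/\mu<\bar\eta<\eta_{\max}\limsup_jh_j$. Infinitely many $j$ satisfy $h_j\ge\bar\eta/\eta_{\max}$. We show that a network in $\mathcal G$ with steps $\beta_1,\dots,\beta_N$ is a limit of maps (2), uniformly on any compact set.

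Choose such indices $j_1<\dots<j_N$ successively. Put $\eta_{j_s}=\beta_s/h_{j_s}$ and set all other steps to zero. When only the first $s$ of these steps are used, $z_k$ converges uniformly as $k\to\infty$ to
$$Z_s=z_0-\sum_{t\le s}\beta_tT(z_{j_t}).$$
Taking $j_{s+1}$ large makes $Z_{s+1}=Z_s-\beta_{s+1}T(z_{j_{s+1}})$ as close as desired to $G_{\beta_{s+1}}(Z_s)$. Induction on $s$ proves the claim, and Theorem 1 applies. ∎

### B.7 Proof of Theorem 2

Let $\mathcal P=\{z:w_l^Tz<1\text{ for all }l\}$. On this open set, $G_\eta=I-\eta A$. Call $z$ *safe* if $e^{-tA}z\in\mathcal P$ for all $t\ge0$. The safe points form an open set that contains $0$.

**Step 1: Diagonal maps.** *For each compact set $K$ of safe points, there is $N_K$ such that every diagonal matrix $D$ agrees on $K$ with a GD network of depth $N_K$.*

The trajectories $e^{-tA}K$, together with $0$, form a compact subset of $\mathcal P$. Also, $(I-\tau A)^k-e^{-k\tau A}\to0$ uniformly in $k$ as $\tau\to0$. So for small $\tau$, any number $k$ of steps of size $\tau$ act on $K$ as $B=(I-\tau A)^k$.

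Take $k$ so large that $d$ further steps of size at most $2/\min_i\lambda_i$ cannot leave $\mathcal P$. As in B.2, these $d$ steps produce any sufficiently small diagonal matrix. Let them produce $(I-\eta A)^{-1}DB^{-1}$ with $\eta$ large, and finish with one step of size $\eta$. The depth is $k+d+1$, which proves the claim.

Fix $\rho>0$ such that $u=\rho(1,\dots,1)$ is safe. Call a map $F$ *$k$-executable* if some GD network of depth at most $k$ sends $u+y$ to $u+F(y)$ for all $\|y\|\le1/k$. If $F$ and $F'$ are $k$-executable, and $F$ is $k$-Lipschitz with $F(0)=0$, then $F'\circ F$ is $2k^2$-executable. Let $\mathcal R_k$ be the set of $k$-executable matrices.

**Step 2: One step across a kink.** Fix a coordinate $j$. Choose $l$ that maximizes the absolute value of the $j$-th entry of $w_l$. Write $w=w_l$, $\theta=\theta_l$ and $\zeta=e_j/(w^Te_j)$. Then $w^T\zeta=1$, and $w_{l'}^T\zeta<1$ for $l'\ne l$ by Assumption 2.

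Every point $z\in\mathcal P$ near $\zeta$ is safe. Indeed, $w^TA\zeta=\lambda_j>0$, so $w^Te^{-tA}z$ decreases during a short fixed time $t_0$. After that time the trajectory is near the safe point $e^{-t_0A}\zeta$.

For $z$ near $\zeta$ and small $\eta>0$, put $r=w^Tz-1$. Then
$$G_\eta(z)=(I-\eta A)\big(z-v\,\sigma_R(r)\big),\qquad v=\eta\theta(I-\eta A)^{-1}w.$$
The entries of $v$ are nonzero and of order $\eta$, and $0<|w^Tv|<1$.

Call $(z,\eta)$ *allowed* if $\|z-\zeta\|<\epsilon_0$, $0<\eta<\epsilon_0$ and $|r|<\lambda_j\eta/2$. For small $\epsilon_0$, every allowed pair satisfies
$$w^TG_\eta(z)-1=r-\eta\,w^TAz+O(\eta^2)<0,$$
so $z'=G_\eta(z)$ is safe.

Suppose that $z'$ has no zero entry. Starting near $u$, apply $\operatorname{diag}(z)/\rho$, then $G_\eta$, and then $\rho\operatorname{diag}(z')^{-1}$. By Step 1, this is a GD network near $u$, and it fixes $u$. If $r>0$, it executes the matrix
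$$M=\operatorname{diag}(z-rv)^{-1}(I-vw^T)\operatorname{diag}(z).\tag{7}$$
As $(z,\eta)$ ranges over a compact set of such pairs, these matrices lie in one $\mathcal R_k$.

**Step 3: All linear maps.** *Every bounded set of matrices lies in one $\mathcal R_k$.*

Let $\mathcal M$ be the set of invertible matrices (7), over all $j$. It is semialgebraic. When $z$ has no zero entry,
$$M_{\alpha\beta}=\frac{\delta_{\alpha\beta}-(v_\alpha/z_\alpha)\,w_\beta z_\beta}{1-rv_\alpha/z_\alpha},\qquad \det M=\frac{1-w^Tv}{\prod_\alpha(1-rv_\alpha/z_\alpha)},$$
where subscripts denote coordinates.

Fix $i\ne j$. Take $r=\eta^2$ and $z_\alpha=\sqrt\eta$ for $\alpha\ne i,j$, and determine $z_j$ from $w^Tz=1+r$. We use two choices of $z_i$. Both give allowed pairs as $\eta\to0$.

- If $z_i=v_i/a$ with $a\ne0$, then $M\to I-ae_ie_j^T$.
- If $z_i=rv_i/s$ with $s\ne0,1$, then $\det M\to1/(1-s)$.

By Gaussian elimination, every matrix of determinant $1$ is a product of a fixed number $k_0$ of elementary matrices $I-ae_ie_j^T$. So the closure of the product set $\mathcal M^{k_0}$ contains all matrices of determinant $1$. The determinants of $\mathcal M$ are dense in $\mathbb R$. Hence $\mathcal M^{k_0+1}$ is dense among all matrices, and by (F1) it has nonempty interior.

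This set is covered by the sets $\mathcal R_k$, which are semialgebraic by (F1). They cannot all be null. So some $\mathcal R_k$ contains a nonempty bounded open set $O$ of invertible matrices.

Given an invertible $M_0$, density provides $M\in\mathcal M^{k_0+1}$ with $M^{-1}M_0\in O$. Then $MO$ is a neighborhood of $M_0$ that lies in a single $\mathcal R_{k'}$. It follows that every compact set of invertible matrices lies in one $\mathcal R_k$.

For singular and nearly singular matrices, take $i=1$, $j=2$ and a fixed small $\eta$ in the choice above. Let $z_1=t$ with $|t|\le|rv_1|/2$. Then $z-rv$ has no zero entry, and (7) reads
$$M=M'(t)\operatorname{diag}(t,1,\dots,1),$$
where $M'(t)$ is invertible and continuous in $t$. Composing with $M'(t)^{-1}$ shows that $\operatorname{diag}(t,1,\dots,1)$ is executable, uniformly for small $t$. By the previous paragraph, the same holds for $t$ in any bounded interval. Coordinate permutations and the singular value decomposition complete the step.

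**Step 4: Biases, activations and output.**

*Biases.* For $\|b\|\le\rho/2$, put $D=I+\operatorname{diag}(b)/\rho$. Then $D(u+y)=u+b+Dy$. Preceding this map by the executable matrix $D^{-1}$ executes $y\mapsto y+b$, uniformly in $b$.

*Activations.* In Step 2, take $r=0$ and a point $z$ with no zero entry. The resulting network executes
$$y\mapsto y-a\,\sigma_R(c^Ty),\qquad a=\operatorname{diag}(z)^{-1}v,\quad c=\operatorname{diag}(z)w.$$
Here $\gamma:=c^Ta=w^Tv\ne0$. After a linear change of basis, this map replaces $y_d$ by $y_d-\gamma\sigma_R(y_d)$ and fixes the other coordinates.

For $i<d$, copy $y_i$ into $y_d$ and apply this map. Then replace $y_i$ by $(y_i-y_d)/\gamma$ and set $y_d=0$. The effect on $y_i$ is $\sigma_R$. Hence
$$y\mapsto(\sigma_R(y_1),\dots,\sigma_R(y_{d-1}),0)$$
is executable.

*Output.* In Step 2, take $j=d$, $r=\eta^2$ and $z_i=rv_i$ for $i<d$. Applying $\operatorname{diag}(z)/\rho$ and then $G_\eta$ sends $u+y$ to $z'+Jy$ for small $y$. Here $J$ is invertible, and $z'$ is a safe point whose first $d-1$ entries vanish.

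Precede this by the executable matrix $J^{-1}$. Follow it by $\operatorname{diag}(1/s,\dots,1/s,0)$, using Step 1. For every $s>0$, we obtain
$$u+y\mapsto(y_1/s,\dots,y_{d-1}/s,0).$$
Neither the depth nor the radius of validity depends on $s$.

**Step 5: Assembly.** Choose $k\ge1/\rho$ so large that each of the following takes at most $k$ steps on the ball $\|y\|\le1/k$: any matrix of norm at most $1/2$, any bias of norm at most $1/(2k)$, the activation layer, and the output map. Put $\delta=1/(k\sqrt d)$.

Write $\mathcal N=\mathcal A_{L+1}\circ\sigma_R\circ\cdots\circ\sigma_R\circ\mathcal A_1$, where the affine maps $\mathcal A_i$ are padded with zeros to act on $\mathbb R^d$. Put $s_0=\delta$. Choose $s_1,\dots,s_{L+1}>0$ successively, so small that
$$y\mapsto s_i\,\mathcal A_i(y/s_{i-1})$$
has linear part of norm at most $1/2$ and bias of norm at most $1/(2k)$.

These maps and the activation layer send the ball into itself. By the positive homogeneity of $\sigma_R$, their composition sends $\delta(x,0)$ to $s_{L+1}(\mathcal N(x),0)$. The output map with $s=s_{L+1}$ finishes the computation. The total depth is at most $3k(L+1)$. ∎

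### B.8 Proof of Corollary 2

The upper bound follows from Theorem 2 and (F2), since $2n+10\le d-1$. Constants inside the modulus are absorbed using $\omega_g(at)\le\lceil a\rceil\omega_g(t)$.

For the lower bound, pad shorter schedules with zero steps. The test $e_1^T\mathsf G(u+\delta(x,0))>0$ involves $N+O(1)$ real parameters and $O(N)$ arithmetic operations and comparisons. By (F3), this class of tests has VC dimension at most $C'N^2$.

Let $M$ be the least integer with $M^n>C'N^2$. Some sign pattern on the grid $\{0,1/M,\dots,(M-1)/M\}^n$ is not realized. Assign the values $\pm1/(2M)$ according to this pattern. The assignment is $1$-Lipschitz and extends to a $1$-Lipschitz function $g$ on the cube. Every GD network of depth at most $N$ errs by at least $1/(2M)$ at some grid point. Hence $\mathcal E_N(g)\ge cN^{-2/n}$. ∎
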